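\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ba}{\boldsymbol\alpha}
\newcommand{\bb}{\boldsymbol\beta}

\begin{document}

\title[A Feldman--H\'ajek theorem for unknown subspaces]{A Feldman--H\'ajek theorem for unknown subspaces and inference in hidden $\alpha$-Brownian bridges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We observe $d$ white noises and ask whether, in an unknown subspace of fixed dimension $k$, they have been replaced by a Gaussian process with covariance $I+K$. For arbitrary Hilbert--Schmidt operators $K=K_d$ we determine when this can be decided with vanishing errors as $d\to\infty$. The criterion involves the top eigenvalue of a $k^2\times k^2$ matrix, computed after finitely many large eigenvalues of $K$ have been removed. Below the threshold the relative entropy stays bounded. If the large eigenvalues are summable, we also find the limit law of the likelihood ratio, and hence the optimal power at every level. The main step is a sharp matrix inequality for Gaussian couplings. For an $\alpha$-Brownian bridge in an unknown direction we obtain three different limit experiments, according as $\alpha>1/2$, $\alpha=1/2$ or $\alpha<1/2$.
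\end{abstract}

\maketitle

\section{Introduction}

Let $X$ solve the system of stochastic differential equations
\begin{equation}\label{E:SDE}
dX_t=dW_t-\frac{\ba X_t}{1-t}\,dt,\qquad X_0=0,\quad 0\le t<1,
\end{equation}
where $W$ is Brownian motion in $\R^d$ and $\ba$ is a $d\times d$ matrix. For $d=1$ this is the $\alpha$-Brownian bridge. G\"orgens~\cite{Gor} considered the test of $\alpha_0$ against $\alpha_1$ from the path on $[0,T]$, $T<1$, and derived the null distribution of the likelihood ratio from a Karhunen--Lo\`eve expansion.

That problem presupposes that one knows which process to look at. If the coordinates of $X$ are price spreads, however, the combination that is pinned differently from the others is usually unknown. This leads to the problem
\begin{equation}\label{E:Dec}
H_0:\ba=\alpha_0I\qquad\text{vs.}\qquad H_1:\ba=\alpha_0I+(\alpha_1-\alpha_0)vv^\top\text{ for some }|v|=1 .
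\end{equation}
Averaging the likelihood ratio of~\cite[Proposition~1]{Gor} over the sphere gives
\begin{gather*}
\phi=\int\exp\big((\alpha_0-\alpha_1)(v^\top\Psi v+\ln(1-T))/2\big)\,dv,\\
\Psi=\frac{X_TX_T^\top}{1-T}+(\alpha_0+\alpha_1-1)\int_0^T\frac{X_sX_s^\top}{(1-s)^2}\,ds .
\end{gather*}
The test that rejects for large $\phi$ has the greatest average power. By rotation invariance its power does not depend on $v$, so it also has the greatest minimal power. We therefore need the distribution of $\phi$. We study it as $d\to\infty$, with an arbitrary Gaussian process in place of the bridge.

Let $H$ be a separable real Hilbert space and fix $k\ge1$. Under $\Prob_0$ the observation $\xi=(\xi_1,\dots,\xi_d)$ consists of independent white noises on $H$. Let $K=K_d$ be a self-adjoint Hilbert--Schmidt operator on $H^k$ with $I+K>0$, and let $\ell$ be the density of $N(0,I+K)$ with respect to white noise. By the Feldman--H\'ajek theorem these are exactly the centered Gaussian laws that have such a density. Put
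\begin{equation}\label{E:LR}
\phi=\int\ell(V^\top\xi)\,dV,\qquad d\Prob_1=\phi\,d\Prob_0,
\end{equation}
where $dV$ is the uniform law on $d\times k$ matrices with orthonormal columns. Thus, under $\Prob_1$, the process $V^\top\xi$ has covariance $I+K$ and the remaining directions are white noise. In Section~\ref{SS:LR} we show that~\eqref{E:Dec} is of this form.

We write $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Hilbert--Schmidt norms. A $k\times k$ matrix $R$ acts on $H^k$ in the natural way. Its Frobenius norm as a matrix is $|R|$, with inner product $\la\cdot,\cdot\ra$. Define a symmetric linear map $\Phi_K$ on $k\times k$ matrices by
\[ \la\Phi_KR,R'\ra=d^{-1}\tr(KRKR'^\top), \]
and let $\rho(K)$ be its largest eigenvalue. For $k=1$ this is $\|K\|_2^2/d$. Let $\kappa_1\ge\kappa_2\ge\dots$ be the positive eigenvalues of $K$, padded with zeros, and let $K^{(J)}$ be obtained from $K$ by setting $\kappa_1,\dots,\kappa_J$ to zero.

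\begin{theorem}\label{T:1}
Let $K=K_d$ be any sequence as above.
\begin{enumerate}
\item[(i)] If $\kappa_1=O(\sqrt d)$ and $\limsup_d\rho(K^{(J)})<1$ for some $J\ge0$, then $\E_0[\phi\ln\phi]=O(1)$. In particular $\Prob_1$ is contiguous to $\Prob_0$, and no tests have both errors tending to zero. Moreover, $\E_1|V^\top\hat v|^2=O(d^{-1/2})$ for every unit vector $\hat v$ computed from $\xi$.
\item[(ii)] If $\kappa_1/\sqrt d\to\infty$, or if $\liminf_d\rho(K^{(J)})\ge1$ for every $J$, then there are tests whose errors both tend to zero.
\end{enumerate}
\end{theorem}

Every sequence has a subsequence to which (i) or (ii) applies, so this is a complete dichotomy. If $\|K\|=o(\sqrt d)$, the criterion is simply whether $\rho(K)$ stays below $1$.

Our second result gives the distribution of $\phi$ in case~(i). For $x,x'\in H^k$ let $\Gamma(x,x')$ be the $k\times k$ matrix with entries $\la x_a,x'_b\ra$.

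\begin{theorem}\label{T:2}
Assume $K=K^\circ+B$, where $I+K^\circ>0$, $\|K^\circ\|=o(\sqrt d)$, $\Phi_{K^\circ}\to\Phi$ with $\|\Phi\|<1$, $B\ge0$, and $B/\sqrt d\to Q$ in trace norm. Then there is a centered Gaussian field $Z$ on $H^k$ with covariance
\[ s(x,x')=-\tfrac12\ln\det(I-\Phi)+\tfrac12\big\la\Gamma(x,x'),(I-\Phi)^{-1}\Gamma(x,x')\big\ra , \]
and under $\Prob_0$ the likelihood ratio $\phi$ converges in law to
\[ \Lambda=\int\exp\big(Z(x)-s(x,x)/2\big)\,N(0,Q)(dx). \]
In particular, if $Q=0$, then $\ln\phi$ is asymptotically $N(-\sigma^2/2,\sigma^2)$ with
\[ \sigma^2=-\tfrac12\ln\det(I-\Phi). \]
\end{theorem}

Since $\Lambda>0$ and $\E\Lambda=1$, the two measures are then mutually contiguous. The optimal power at level $q\in(0,1)$ is $\inf_{t\ge0}(tq+\E_0(\phi-t)_+)$, and it converges to the same expression with $\Lambda$ in place of $\phi$. For $Q=0$ the limit is $\Prob(N+\sigma>z_q)$. Here and below $N,N',N_{ij},N'_j$ are independent standard normal variables and $\Prob(N>z_q)=q$.

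For the bridge we obtain the following

\begin{theorem}\label{T:3}
Consider~\eqref{E:Dec} with fixed $\alpha_0\ne\alpha_1$ and $T=T_d$. Put $\tau=-\ln(1-T)$.
\begin{enumerate}
\item[(i)] Let $\alpha_1>1/2$ and
\[ \frac{2(\alpha_1-\alpha_0)^2(\alpha_0+\alpha_1-1)^2}{(2\alpha_1-1)^3}\,\frac{\tau}{d}\longrightarrow c . \]
If $c<1$, then $\ln\phi$ is asymptotically $N(-\sigma^2/2,\sigma^2)$ under $H_0$, with $\sigma^2=-\frac12\ln(1-c)$. If $c\ge1$, both errors can be made to vanish.
\item[(ii)] Let $\alpha_1=1/2$ and $(\alpha_0-1/2)^2\tau^2/\sqrt d\to c<\infty$. With $\lambda_j=((j-1/2)\pi)^{-2}$, the limit of $\phi$ under $H_0$ is
\[ \E_{N'}\exp\Big(\frac c{\sqrt2}\sum_{i,j}\sqrt{\lambda_i\lambda_j}\,N_{ij}N'_iN'_j-\frac{c^2}4\Big(\sum_j\lambda_jN_j'^2\Big)^2\Big). \]
\item[(iii)] Let $\alpha_1<1/2$ and
\[ \frac{(\alpha_1-\alpha_0)^2}{(1-2\alpha_1)^2}\,\frac{(1-T)^{2\alpha_1-1}}{\sqrt d}\longrightarrow c<\infty . \]
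Then the optimal power at level $q$ tends to $\Prob(N+cN'^2/\sqrt2>z_q)$.
\end{enumerate}
In (ii) and (iii), both errors can be made to vanish if and only if the limit $c$ is infinite instead.
\end{theorem}

The relevant $\tau$ is thus of order $d$, $d^{1/4}$ and $\ln d$ respectively, and only the first regime has a sharp threshold. If $\alpha_0+\alpha_1=1$ and $\alpha_1>1/2$, the constant in (i) is zero whatever $T$ is.

\begin{remark}
When $\|K\|=o(\sqrt d)$ and $\|K\|_2^2=O(d)$, the proofs give explicit polynomials in $\xi$ of fixed degree whose performance is arbitrarily close to optimal on both sides of the threshold (see~\eqref{E:poly}). Hence there is no gap between what is possible and what low-degree statistics achieve. The restrictions of this paper are that $k$ is fixed and that $K$ is known. In addition, Theorem~\ref{T:2}, unlike Theorem~\ref{T:1}, needs the eigenvalues of order $\sqrt d$ to be summable.
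\end{remark}

Bridges with a matrix parameter were studied in~\cite{BKK}. For $d=1$, large deviations of the likelihood ratio are given in~\cite{ZZ} and its exact law in~\cite{Gor}. If $K$ consists of $n\asymp d$ copies of one $k\times k$ matrix, then~\eqref{E:LR} is the spiked covariance model. Its Gaussian limit is due to Onatski, Moreira and Hallin~\cite{OMH13,OMH14}; see also~\cite{JO,PWBM}. For $k=1$ and bounded $K$ the threshold has the form found by Mondelli and Montanari~\cite{MM} for single-index models. For $k>1$, the top eigenvalue of a map like $\Phi_K$ is known to govern message passing and spectral methods in multi-index models~\cite{Tro,KMP}. Matching impossibility results were proved recently for particular models, namely two-view models~\cite{DHL} and multi-view Wigner models with, for example, Gaussian priors~\cite{YSL}. We know of no earlier impossibility result or limit law for general $K$, whose blocks need not commute and whose spectrum need not be bounded.

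Several ideas in the proofs are borrowed. Second moments restricted to typical events are used in~\cite{PWBM}. The control of the likelihood ratio through the overlap of two posterior samples comes from~\cite{EKJ}. The coupling in Lemma~\ref{L:tilt} is the Gaussian solution of the entropic transport problem~\cite{JMPC}. Cycle statistics and the final comparison of second moments follow~\cite{Jan,BM}. The main new ingredients are Lemma~\ref{L:key} and its use in Proposition~\ref{P:ent}.

Section~\ref{S:Prel} collects preliminary computations and settles the case of one very large eigenvalue. The three theorems are proved in Section~\ref{S:Main}. Section~\ref{S:OU} treats Ornstein--Uhlenbeck processes and bridges with general perturbations of finite rank. A technical estimate is postponed to Section~\ref{S:Rem}.

\section{Preliminary results and special cases}\label{S:Prel}

\subsection{The likelihood ratio}\label{SS:LR}

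Put $\theta_i=\alpha_i-1/2$ and $\tilde X_u=e^{u/2}X_{1-e^{-u}}$ for $0\le u\le\tau$. Then
\begin{equation}\label{E:OU}
d\tilde X_u=d\tilde W_u-(\ba-I/2)\tilde X_u\,du
\end{equation}
with a Brownian motion $\tilde W$. The differential $\xi=d\tilde X+\theta_0\tilde X\,du$ determines the path, and under $H_0$ its coordinates are independent white noises on $H=L_2[0,\tau]$.

Suppose that $\ba=\alpha_0I+V\bb V^\top$ for a $k\times k$ matrix $\bb$. The directions orthogonal to $V$ are unchanged. Solving~\eqref{E:OU} in the directions of $V$ shows that $V^\top\xi$ is $I-\mathcal G$ applied to a white noise. Here $\mathcal G$ is the Volterra operator with kernel $\gamma(u-s)$, $s<u$, where $\gamma(u)=\bb e^{-(\theta_0I+\bb)u}$. As $I-\mathcal G$ is invertible, we are in the setting of~\eqref{E:LR} with
\begin{equation}\label{E:K}
K=\mathcal G\mathcal G^*-\mathcal G-\mathcal G^* .
\end{equation}
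For $k=1$, $\bb=\beta=\alpha_1-\alpha_0$ and $\theta_1\neq0$, the kernel of $K$ is
\begin{equation}\label{E:K1}
K(u,s)=\frac{(\theta_0^2-\theta_1^2)e^{-\theta_1|u-s|}-\beta^2e^{-\theta_1(u+s)}}{2\theta_1}.
\end{equation}
For $\theta_1=0$ it is $\beta^2\min(u,s)-\beta$.

\subsection{The number $\rho(K)$}\label{SS:rho}

For a $k\times k$ matrix $R$ put $R_1=(RR^\top)^{1/2}$ and $R_2=(R^\top R)^{1/2}$, so that $R=R_1^{1/2}OR_2^{1/2}$ with $O$ orthogonal. By the Cauchy--Schwarz inequality,
\[ |\tr(KRKR^\top)|\le\|R_1^{1/2}KR_1^{1/2}\|_2\,\|R_2^{1/2}KR_2^{1/2}\|_2 . \]
Therefore
\begin{equation}\label{E:rho}
\rho(K)=\|\Phi_K\|=\max_{A\ge0,\ |A|=1}\frac{\|A^{1/2}KA^{1/2}\|_2^2}d,\qquad\frac{\|K\|_2^2}{kd}\le\rho(K)\le\frac{\|K\|_2^2}d .
\end{equation}
In particular $\sqrt\rho$ is a norm.

Let $P$ be an orthogonal projection in $H$. Observing only $P\xi$ replaces $K$ by $PKP$, and $\ell$ and $\phi$ by their conditional expectations. By~\eqref{E:rho} it does not increase $\rho$. As $P$ increases to $I$ through projections of finite rank, $\ell$ and $\phi$ converge almost surely and in $L_1$. Likewise $PKP\to K$ in Hilbert--Schmidt norm, and $PBP\to B$ in trace norm if $B$ is of trace class. Choosing $P=P_d$ large enough, we may therefore assume in limit theorems that, for each $d$, all operators live on a finite-dimensional subspace.

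\subsection{The product of two likelihood ratios}

For $p=(m,K)$ with $m\in H^k$, let $\ell_p$ be the density of $N(m,I+K)$. Under $\Prob_0$, the pair $z=V^\top\xi$, $z'=V'^\top\xi$ consists of two white noises with cross-covariance $R=V^\top V'$. We denote its law by $\mu_R$ and call $R$ the overlap. Given $p'=(m',K')$, put $\tilde m=Rm'$, $\tilde K=RK'R^\top$ and $D=(I-K\tilde K)^{-1}$. If $\|K\|\|\tilde K\|<1$, a Gaussian integration gives
\begin{multline}\label{E:ker}
\int\ell_p(z)\ell_{p'}(z')\,d\mu_R=\mathcal K_{pp'}(R)\\
:=(\det D)^{1/2}\exp\big(\la\tilde m,Dm\ra+\tfrac12\la m,\tilde KDm\ra+\tfrac12\la\tilde m,DK\tilde m\ra\big).
\end{multline}

Call a family of sequences $p=p_d$, possibly with different $k$, \emph{regular} if
\[ |m|^2=O(\sqrt d),\qquad\|K\|_2^2=O(d),\qquad\|K\|=o(\sqrt d) \]
for each member, and if for any two members the limits
\[ \Gamma=\lim d^{-1/2}\Gamma(m,m'),\qquad\la\Phi R,R'\ra=\lim d^{-1}\tr(KRK'R'^\top) \]
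exist. For $R=G/\sqrt d$ with $G$ bounded, $K\tilde K$ then has bounded trace norm and vanishing operator norm. The last two terms in the exponent of~\eqref{E:ker} tend to zero. Hence
\begin{equation}\label{E:kerlim}
\mathcal K_{pp'}(G/\sqrt d)\longrightarrow\exp\big(\la G,\Gamma\ra+\tfrac12\la G,\Phi G\ra\big),
\end{equation}
locally uniformly in complex $G$ (all products extended bilinearly).

For $d\ge2k$ and independent uniform $V,V'$, the overlap has a density on $\{\|R\|<1\}$ proportional to $e^{-(d-2k-1)\Delta(R)}$, where
\[ \Delta(R)=-\tfrac12\ln\det(I-R^\top R)\ge|R|^2/2 \]
(see~\cite[Chapter~7]{Eat}). By Laplace's method, $\sqrt d\,R$ converges with all moments to a matrix of independent standard normal entries, and
\begin{equation}\label{E:Haar}
\iint e^{\rho' d\Delta(V^\top V')}\,dV\,dV'\longrightarrow(1-\rho')^{-k^2/2},\qquad0\le\rho'<1 .
\end{equation}

\subsection{The case $\kappa_1/\sqrt d\to\infty$}\label{SS:big}

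Some component of the top unit eigenvector of $K$ has norm at least $k^{-1/2}$. Let $e\in H$ be this component, normalized. Under $\Prob_0$ the statistic $\sum_i\xi_i(e)^2$ is $d+O_P(\sqrt d)$. Under $\Prob_1$ it is at least a $\chi^2_{d-k}$ variable plus the square of a centered normal variable with variance at least $\kappa_1/k$. So it separates the two hypotheses.

\section{The distribution of the likelihood ratio}\label{S:Main}

\subsection{An entropy bound}

The second moment of $\phi$ is infinite as soon as $\kappa_1>1$. We work instead with the probability measure
\[ \Prob_2(d\xi,dV,dV')=\frac{\ell(z)\ell(z')}{\phi(\xi)}\,\Prob_0(d\xi)\,dV\,dV' . \]
Under $\Prob_2$ the data have law $\Prob_1$, and $V,V'$ are independent samples from the posterior distribution. Both $z$ and $z'$ have law $N(0,I+K)$.

\begin{prop}\label{P:ent}
For $\rho<1$ and $M<\infty$ there are $C$ and $d_0$, depending only on $k,\rho,M$, with the following property. If $d\ge d_0$ and $K=K^\circ+B$ with $I+K^\circ>0$, $\rho(K^\circ)\le\rho$, $B\ge0$ and $\tr B\le M\sqrt d$, then
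\[ \E_0[\phi\ln\phi]+d\,\E_2|V^\top V'|^2\le C . \]
\end{prop}

By Section~\ref{SS:rho} and Fatou's lemma it suffices to prove this for $\dim H<\infty$, which we assume in this subsection. Traces of operators are taken over $H^k$. For $s\ge0$ put
\[ g(s)=\frac{\sqrt{1+4s^2}-1}2,\qquad r(s)=\frac{g(s)}s,\qquad h(s)=g(s)+\tfrac12\ln(1-r(s)^2), \]
with $r(0)=0$. One checks that
\begin{gather*}
s=\frac r{1-r^2},\qquad1+g=\frac1{1-r^2},\qquad h'=r\in[0,1),\\
0\le s-g(s)\le\min(s,1/2),\qquad g''(s)=2(1+4s^2)^{-3/2}.
\end{gather*}
To a symmetric matrix $0\le R<I$ we associate $A=R(I-R^2)^{-1}$, so that $R=r(A)$, and we define
\[ \Theta_K(R)=\tr h\big(A^{1/2}(I+K)A^{1/2}\big)-\tr h(A)-\tr(Kg(A)). \]

\begin{lemma}\label{L:key}
If $I+K\ge0$, then $\Theta_K(R)\le\rho(K)\,d\,\Delta(R)$ for all $0\le R<I$.
\end{lemma}

The constant is sharp: equality holds for every $R$ when $K=-I$.

\begin{proof}
By continuity we may assume $R>0$. We join $R$ to $0$ by the flow $\dot R=A$, run backwards in time. This flow fixes the eigenvectors of $R$ and drives its eigenvalues to $0$. Along it,
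\begin{equation}\label{E:flow}
\dot\Delta=|A|^2,\qquad\dot A\,r'(A)=A .
\end{equation}
Put $\hat S=A^{1/2}(I+K)A^{1/2}\ge0$ and $E=\dot AA^{-1}>0$. The derivative of $\hat S$ is $(E\hat S+\hat SE)/2$. Since $sh'(s)=g(s)$, we obtain
\[ \dot\Theta_K=\tr\Big(E\big[g(\hat S)-g(A)-g'(A)(\hat S-A)\big]\Big). \]
As $g''$ decreases on $[0,\infty)$, we have for $s\ge0$ and $a>0$
\begin{align*}
g(s)-g(a)-g'(a)(s-a)&=(s-a)^2\int_0^1(1-u)\,g''((1-u)a+us)\,du\\
&\le(s-a)^2\,\frac{ag'(a)-g(a)}{a^2}=(s-a)^2\,r'(a).
\end{align*}
Let $(u_i)$ be an orthonormal basis of $H^k$ with $Au_i=a_iu_i$ and $Eu_i=e_iu_i$. Let $(w_j)$ be one with $\hat Sw_j=s_jw_j$. By~\eqref{E:flow}, $e_ir'(a_i)=1$. Hence
\begin{align*}
\dot\Theta_K&=\sum_{i,j}e_i\la u_i,w_j\ra^2\big[g(s_j)-g(a_i)-g'(a_i)(s_j-a_i)\big]\\
&\le\sum_{i,j}\la u_i,w_j\ra^2(s_j-a_i)^2=\|\hat S-A\|_2^2=\|A^{1/2}KA^{1/2}\|_2^2 .
\end{align*}
By~\eqref{E:rho} and~\eqref{E:flow} this is at most $\rho(K)\,d\,\dot\Delta$. Both $\Theta_K$ and $\Delta$ vanish at $R=0$, so integration gives the claim.
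\end{proof}

Next we explain the meaning of $\Theta_K$. Put $L=(I+K)^{1/2}$ and
\[ F(A)=g(LAL)-Lg(A)L,\qquad\Xi(A,z)=\tfrac12\big(\la L^{-1}z,F(A)L^{-1}z\ra-\tr F(A)\big). \]

\begin{lemma}\label{L:tilt}
There are positive functions $f_R$ on $H^k$, indexed by $0\le R<I$, such that
\begin{equation}\label{E:tilt}
\ln\ell(z)-\ln f_R(z)=\tfrac12\Theta_K(R)+\Xi(A,z),
\end{equation}
and such that $\int f_{R_1}(z)f_{R_2}(z')\,d\mu_R\le1$ for every matrix $R$ with $\|R\|<1$.
\end{lemma}

\begin{proof}
Let $0\le R<I$ and $S=LAL$. Consider the centered Gaussian law of $(z,z')$ with both covariances $I+K$ and with cross-covariance $Lr(S)L$. Its precision matrix has diagonal blocks $L^{-1}(I+g(S))L^{-1}$ and off-diagonal blocks $-L^{-1}SL^{-1}=-A$. The corresponding blocks for $\mu_R$ are $I+g(A)$ and $-A$. The density of the first law with respect to $\mu_R$ therefore has the form $f_R(z)f_R(z')$. Comparing the normalizing constants gives
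\[ \ln\frac{\ell(z)}{f_R(z)}=\tfrac12\la L^{-1}z,F(A)L^{-1}z\ra+\tfrac14\tr\ln(I-r(S)^2)-\tfrac14\tr\ln(I-R^2). \]
This is~\eqref{E:tilt}, because $S$ and $A^{1/2}(I+K)A^{1/2}$ have the same eigenvalues.

For general $R=R_1^{1/2}OR_2^{1/2}$, realize $\mu_R$ as
\[ z=R_1^{1/2}w+(I-R_1)^{1/2}w_1,\qquad z'=R_2^{1/2}O^\top w+(I-R_2)^{1/2}w_2, \]
with independent white noises $w,w_1,w_2$. Condition on $w$ and apply the Cauchy--Schwarz inequality. The square of the integral in question is then at most $\prod_{i=1,2}\int f_{R_i}(z)f_{R_i}(z')\,d\mu_{R_i}=1$.
\end{proof}

The fluctuation $\Xi$ is negligible uniformly in $R$. This is the content of the next lemma, which is proved in Section~\ref{S:Rem}.

\begin{lemma}\label{L:fluct}
Let $\eta>0$, $\|K\|_2\le M\sqrt d$, and
\[ \zeta(z)=\sup_{0\le R<I}\big(\Xi(A,z)-\eta d\Delta(R)\big). \]
If $z$ has law $N(0,I+K)$, then $\E\zeta(z)\le C$ for $d\ge d_0$. The constants depend only on $k,\eta,M$.
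\end{lemma}

\begin{proof}[Proof of Proposition~\ref{P:ent}]
Let $\eta=(1-\rho)/5$. By~\eqref{E:rho}, $\|K\|_2\le(\sqrt k+M)\sqrt d$, so Lemma~\ref{L:fluct} applies. Since $0\le h'\le1$ and $B\ge0$,
\[ \Theta_K(R)-\Theta_{K^\circ}(R)\le\tr\big(B(A-g(A))\big)\le M\sqrt d\,\min(\|A\|,1/2)\le\eta d\Delta(R)+C . \]
In the last step we used $\min(\|A\|,1/2)\le2|R|$ and $\Delta\ge|R|^2/2$.

Now let $R=V^\top V'$, and note that $\Delta(R_1)=\Delta(R_2)=\Delta(R)$. Lemma~\ref{L:key}, applied to $K^\circ$, and~\eqref{E:tilt} give
\[ \ln\frac{\ell(z)\ell(z')}{f_{R_1}(z)f_{R_2}(z')}\le(\rho+3\eta)d\Delta(R)+\zeta(z)+\zeta(z')+C . \]
Put $\rho'=\rho+4\eta<1$ and
\[ \Upsilon=\phi\;\frac{f_{R_1}(z)f_{R_2}(z')}{\ell(z)\ell(z')}\;e^{\rho'd\Delta(R)} . \]
On the one hand, $\ln\Upsilon\ge\ln\phi+\eta d\Delta(R)-\zeta(z)-\zeta(z')-C$. On the other hand, $\E_2\Upsilon$ is bounded, by the definition of $\Prob_2$, Lemma~\ref{L:tilt} and~\eqref{E:Haar}. Jensen's inequality and Lemma~\ref{L:fluct} therefore bound $\E_2\ln\phi+\eta d\,\E_2\Delta(R)$ by a constant. Since $\E_2\ln\phi=\E_0[\phi\ln\phi]\ge0$, the result follows.
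\end{proof}

\subsection{A Wiener chaos expansion}

Let $\mathcal W$ be the Wick map, which sends a monomial in orthonormal coordinates of $\xi$ to the corresponding product of Hermite polynomials. For polynomials $y,y'$ write $[y,y']=\E_0[\mathcal Wy\,\mathcal Wy']$.

For $p=(m,K)$, let $\mathbf M$ be the $dk\times dk$ matrix with entries $\la\xi_i,K_{ab}\xi_j\ra/d$. Let $\mathbf b$ be the vector with entries $\la m_a,\xi_i\ra/\sqrt d$. For $n\ge1$ define
\[ y_{p,n}=\frac{\tr\mathbf M^n}{2n}+\frac{\mathbf b^\top\mathbf M^{n-1}\mathbf b}2,\qquad Y_{p,n}=\mathcal Wy_{p,n}. \]
Thus $Y_{p,n}$ belongs to the Wiener chaos of order $2n$. For two members of a regular family put
\[ s_n(p,p')=\frac{\tr\Phi^n}{2n}+\frac{\la\Gamma,\Phi^{n-1}\Gamma\ra}2 . \]
Finally, let $\Prob_p$ be the measure in~\eqref{E:LR} with $\ell_p$ in place of $\ell$.

\begin{prop}\label{P:chaos}
For a regular family, the variables $Y_{p,n}$ converge jointly under $\Prob_0$ to centered Gaussian variables $Z_{p,n}$ with $\E Z_{p,n}Z_{p',n'}=\delta_{nn'}s_n(p,p')$. Under $\Prob_{p'}$, where $p'$ is a member with $I+K'>0$, they converge jointly to $Z_{p,n}+s_n(p,p')$.
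\end{prop}

No bound on $\Phi$ is assumed here.

\begin{proof}
\emph{Step 1: a generating function.} For any $d\times k$ matrix $V$ consider the power series in $\xi$
\[ e_{p,V}=\exp\big(\la m,V^\top\xi\ra+\tfrac12\la V^\top\xi,KV^\top\xi\ra\big). \]
Under $N(Vm,I+VKV^\top)$, the mean of $\mathcal Wy$ is $[y,e_{p,V}]$. For small $V$, the density of this law is thus $\mathcal We_{p,V}\in L_2(\Prob_0)$. By the Gaussian integral in~\eqref{E:ker}, $[e_{p,V},e_{p',V'}]=\mathcal K_{pp'}(V^\top V')$ for small $V,V'$. Replace $V$ by $tV$ and compare powers of $t$. It follows for all $V,V'$ that the bracket of the parts of degree $j$ in $\xi$ is the Taylor term of degree $j$ of $\mathcal K_{pp'}$, evaluated at $V^\top V'$.

Let $F_{p,n}$ be the part of degree $2n$ of $e_{p,V}$, averaged over uniform $V$. Let $\tilde F_{p,n}$ be the same average over $V$ with independent $N(0,1/d)$ entries. Odd degrees average to zero, and Gaussian integration gives the formal identity
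\begin{equation}\label{E:exp}
\sum_{n\ge0}\tilde F_{p,n}=\exp\Big(\sum_{n\ge1}y_{p,n}\Big).
\end{equation}
Whichever of the two laws is used for $V$ and for $V'$, the matrix $\sqrt d\,V^\top V'$ converges with all moments to a standard Gaussian matrix $G$. By~\eqref{E:kerlim}, the three brackets $[F_{p,n},F_{p',n}]$, $[F_{p,n},\tilde F_{p',n}]$ and $[\tilde F_{p,n},\tilde F_{p',n}]$ therefore all converge to the coefficient of $t^n$ in
\begin{equation}\label{E:gen}
\E\exp\big(\sqrt t\,\la G,\Gamma\ra+\tfrac t2\la G,\Phi G\ra\big)=\exp\Big(\sum_{j\ge1}t^js_j(p,p')\Big).
\end{equation}
In particular $\mathcal W(F_{p,n}-\tilde F_{p,n})\to0$ in $L_2(\Prob_0)$.

\emph{Step 2: brackets of monomials.} Regularity is preserved by direct sums and by the scaling $(m,K)\mapsto(\sqrt t\,m,tK)$, $t>0$. Both $y_{p,n}$ and $s_n(p,p')$ are additive under direct sums in $p$, and scaling multiplies them by $t^n$.

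Fix members $p_1,\dots,p_l$ and an integer $n_0$. Take the direct sum of $n_0$ scaled copies of each $p_i$. For this sum the right side of~\eqref{E:exp} is $\exp(\sum_{i,n}\pi_{i,n}y_{p_i,n})$, where $\pi_{i,n}$ is the $n$th power sum of the scaling factors of $p_i$. By the Vandermonde determinant, the vectors $(\pi_{i,n})_{i\le l,\,n\le n_0}$ fill a set with nonempty interior.

Apply Step 1 to two such sums, for $n\le n_0$. The brackets $[\tilde F_{\cdot,n},\tilde F_{\cdot,n}]$ and their limits are polynomials of bounded degree in $(\pi,\pi')$. They converge on an open set, so their coefficients converge. By~\eqref{E:gen}, the limits are the coefficients of
\[ \exp\Big(\sum_{i,i',n}\pi_{i,n}\pi'_{i',n}s_n(p_i,p_{i'})\Big). \]
The terms of first order show that $\delta_{nn'}s_n(p,p')$ is a limit of covariances, so the family $Z$ exists. The remaining terms show:
\begin{itemize}
\item[$(*)$] The bracket of two monomials in the $y_{p,n}$ converges to the inner product of the corresponding Wick monomials in the $Z_{p,n}$.
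\end{itemize}

\emph{Step 3: the limit under $\Prob_0$.} Write $Y_{p,n}$ as a multiple integral of order $j=2n$ with symmetric kernel $f$, and let $y=y_{p,n}$. We use the identity (see~\cite[Section~5.2]{NP})
\[ [y^2,y^2]-2[y,y]^2=(j!)^2\sum_{i=1}^{j-1}\binom ji^2\|f\otimes_if\|^2 . \]
By $(*)$ the left side tends to zero, and hence so do the contractions $f\otimes_if$. Multiple integrals of fixed orders with convergent covariances and vanishing contractions are jointly asymptotically Gaussian. This is the theorem of Nualart--Peccati and Peccati--Tudor~\cite[Theorems~5.2.7 and~6.2.3]{NP}. By hypercontractivity all joint moments converge as well.

\emph{Step 4: the limit under $\Prob_{p'}$.} Let $\mathbf y$ be a monomial in the $y_{p,n}$. Let $\mathrm H(Z)$ be the corresponding Wick monomial, regarded as an ordinary polynomial in $Z$. The component of $\mathrm H(Y)$ in its highest chaos is $\mathcal W\mathbf y$. By Step 3 and $(*)$,
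\[ \E_0(\mathrm H(Y)-\mathcal W\mathbf y)^2=\E_0\mathrm H(Y)^2-[\mathbf y,\mathbf y]\longrightarrow0 . \]
Give $Z_{p,n}$ the weight $n$. By~\eqref{E:exp} and Step 1, $\mathcal WF_{p',n}$ differs by $o(1)$ in $L_2(\Prob_0)$ from the part of weight $n$ of the Wick exponential of $\sum_jZ_{p',j}$, evaluated at $Y$.

For a polynomial $\Pi$ of weight at most $n_0$ it follows that
\[ \E_{p'}\Pi(Y)=\E_0\Big[\Pi(Y)\sum_{n\le n_0}\mathcal WF_{p',n}\Big]\longrightarrow\E\Big[\Pi(Z)\exp\sum_{j\le n_0}\big(Z_{p',j}-s_j(p',p')/2\big)\Big]. \]
Here we used that Wick monomials of weight above $n_0$ are orthogonal to $\Pi(Z)$. By the Cameron--Martin formula the limit is the mean of $\Pi$ at the shifted variables. The method of moments completes the proof.
\end{proof}

\subsection{Proofs of Theorems~\ref{T:1} and~\ref{T:2}}

\begin{proof}[Proof of Theorem~\ref{T:1}]
For (i), apply Proposition~\ref{P:ent} with $K^\circ=K^{(J)}$. The entropy bound makes $\phi$ uniformly integrable, which gives contiguity. If $\bar P$ is the posterior mean of $VV^\top$, then
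\[ \E_1|V^\top\hat v|^2=\E_1\,\hat v^\top\bar P\hat v\le(\E_1\tr\bar P^2)^{1/2}=(\E_2|V^\top V'|^2)^{1/2}=O(d^{-1/2}). \]

For (ii) we may pass to subsequences. By Section~\ref{SS:big} we may assume $\kappa_1=O(\sqrt d)$.

Suppose first that $p=(0,K)$ is regular, with $\|\Phi\|\ge1$. By Proposition~\ref{P:chaos}, the statistic
\begin{equation}\label{E:poly}
\sum_{n\le n_0}Y_{p,n}
\end{equation}
is asymptotically $N(0,v)$ under $\Prob_0$ and $N(v,v)$ under $\Prob_1$, where $v=\sum_{n\le n_0}\tr\Phi^n/(2n)$. All terms of this sum are variances, and $\tr\Phi^n\ge1$ for even $n$. So $v\to\infty$ as $n_0\to\infty$, which proves the claim in this case. We reduce the other cases to it.

Suppose that $\|K\|_2^2/d\to\infty$. Replace $\xi$ by $\sqrt t\,\xi+\sqrt{1-t}\,\xi'$, with an independent white noise $\xi'$. This preserves $\Prob_0$ and turns $K$ into $tK$. Choose $t\to0$ such that $\|tK\|_2^2=kd$. Then $\|tK\|=o(\sqrt d)$, and $\rho(tK)\ge1$ by~\eqref{E:rho}.

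Suppose finally that $\|K\|_2^2=O(d)$. We may assume $\kappa_j/\sqrt d\to c_j$ for all $j$. The $c_j$ are decreasing and square summable, so $Jc_{J+1}^2\to0$. We can therefore let $J=J_d\to\infty$ so slowly that $J\|K^{(J)}\|^2=o(d)$ and $\liminf\rho(K^{(J)})\ge1$. Let $P$ be the projection in $H$ that annihilates exactly the span of the components of the $J$ removed eigenvectors. Then $PKP=PK^{(J)}P$, and this operator differs from $K^{(J)}$ by one of rank at most $2k^2J$ and norm at most $2\|K^{(J)}\|$. The difference has Hilbert--Schmidt norm $o(\sqrt d)$. Hence $\liminf\rho(PKP)\ge1$ and $\|PKP\|=o(\sqrt d)$, and it suffices to observe $P\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:2}]
By Skorokhod's theorem there are random vectors $x_d\sim N(0,B/\sqrt d)$ and $x\sim N(0,Q)$ on an auxiliary space with $x_d\to x$ almost surely. Put $p(x_d)=(d^{1/4}x_d,K^\circ)$, so that $\ell=\E_x\ell_{p(x_d)}$. For $b\in\mathbb N$ let $\Omega_b=\{\sup_d|x_d|\le b\}$ and
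\[ \phi^b=\E_x\Big[\int\ell_{p(x_d)}(V^\top\xi)\,dV;\ \Omega_b\Big]\le\phi . \]

Let $(x^i)$ be dense in $H^k$, and let $Y$ be the collection of all $Y_{p(x^i),n}$. This family is regular. Since $\|\Phi\|<1$, the series $Z(x^i)=\sum_nZ_{p(x^i),n}$ converges in $L_2$, with covariance $\sum_ns_n=s$. It extends by $L_2$-continuity to a measurable field $Z$ on $H^k$. Put
\[ \Lambda^b=\E_x[\exp(Z(x)-s(x,x)/2);\ \Omega_b]. \]
Along a subsequence, $(\phi,(\phi^b)_b,Y)$ converges in law under $\Prob_0$ to some $(U,(U^b)_b,(Z_{p(x^i),n}))$. We show that $U^b=\Lambda^b$.

Let $f$ be a bounded continuous function of finitely many coordinates of $Y$. At almost every point of the auxiliary space, $p(x_d)$ can be added to the regular family. Proposition~\ref{P:chaos}, dominated convergence and the Cameron--Martin formula give $\E_0[\phi^bf]\to\E[\Lambda^bf]$. By Proposition~\ref{P:ent}, $\phi^b$ is uniformly integrable. Therefore
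\begin{equation}\label{E:cond}
\E[U^b\mid(Z_{p(x^i),n})]=\Lambda^b .
\end{equation}

Next write $(\phi^b)^2$ as an integral over two copies $(x,V)$ and $(x',V')$. Split it according to whether $\sqrt d\,|V^\top V'|\le M$ or not. By~\eqref{E:ker} and~\eqref{E:kerlim}, the upper limit of the mean of the first part is at most
\[ \E_{x,x'}\Big[\E_G\,e^{\la G,\Gamma(x,x')\ra+\la G,\Phi G\ra/2};\ \Omega_b\times\Omega_b\Big]=\E_{x,x'}\big[e^{s(x,x')};\ \Omega_b\times\Omega_b\big]. \]
The right side equals $\E(\Lambda^b)^2$ and is finite. On the event $\{\phi<M'\}$, the mean of the second part is at most
\[ M'\,\Prob_2(\sqrt d\,|V^\top V'|>M)\le CM'/M^2, \]
by Proposition~\ref{P:ent}. Hence $\E[(U^b)^2;U<M']\le\E(\Lambda^b)^2+CM'/M^2$. Letting first $M$ and then $M'$ tend to infinity gives $\E(U^b)^2\le\E(\Lambda^b)^2$. Together with~\eqref{E:cond} this forces $U^b=\Lambda^b$.

Finally $\E|U-U^b|\le\Prob(\Omega_b^c)\to0$ and $\Lambda^b\uparrow\Lambda$, so $U=\Lambda$.
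\end{proof}

\subsection{The $\alpha$-Brownian bridge}

\begin{proof}[Proof of Theorem~\ref{T:3}]
Let $\theta_1>0$. By~\eqref{E:K1}, $\|K\|$ is bounded and
\[ \|K\|_2^2=\tau\,\frac{(\theta_1^2-\theta_0^2)^2}{4\theta_1^3}+O(1). \]
Since $\theta_1^2-\theta_0^2=(\alpha_1-\alpha_0)(\alpha_0+\alpha_1-1)$, we get $\rho(K)\to c$. Now (i) follows from Theorem~\ref{T:2} with $B=0$ and from Theorem~\ref{T:1}(ii).

In the other two cases we show that $K/\sqrt d$ converges in trace norm to some $Q\ge0$, after a unitary identification of the spaces $H$. The negative part of $K$ then has norm at most $1$ and trace norm $o(\sqrt d)$. So Theorem~\ref{T:2} applies with $B$ the positive part of $K$, with $\Phi=0$, and with $s(x,x')=\la x,x'\ra^2/2$. In an orthonormal eigenbasis of $Q$ we can take $Z(x)=2^{-1/2}\sum_{i,j}N_{ij}x_ix_j$.

Let $\theta_1=0$. Rescaled to $[0,1]$, the kernel of $K$ is $\theta_0^2\tau^2\min(u,s)+\theta_0\tau$. The second term has trace norm $O(\tau)$. Thus $Q$ is $c$ times the covariance operator of Brownian motion, whose eigenvalues are the $\lambda_j$. This gives~(ii).

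Let $\theta_1=-\vartheta<0$. The term $\beta^2e^{\vartheta(u+s)}/(2\vartheta)$ in~\eqref{E:K1} has rank one and eigenvalue $\beta^2(e^{2\vartheta\tau}-1)/(4\vartheta^2)$. For the other term write
\[ e^{\vartheta|u-s|}=e^{\vartheta(u-s)}+e^{\vartheta(s-u)}-e^{-\vartheta|u-s|}. \]
The first two kernels have rank one, and the third is positive definite with trace $\tau$. So this term has trace norm $O(e^{\vartheta\tau})$. Hence $Q$ has rank one with eigenvalue $c$, and $\Lambda$ is the likelihood ratio of $N+cN'^2/\sqrt2$ against $N$. It is nondecreasing in the observation, which gives~(iii).

If $c=\infty$ in (ii) or (iii), the same decompositions show that $\kappa_1/\sqrt d\to\infty$.
\end{proof}

\section{Ornstein--Uhlenbeck processes}\label{S:OU}

By~\eqref{E:OU}, every statement about~\eqref{E:SDE} is also a statement about an Ornstein--Uhlenbeck process observed on $[0,\tau]$. We now allow a general perturbation $\ba=\alpha_0I+V\bb V^\top$, where $\bb$ need not be symmetric or diagonalizable. Assume that $\gamma(u)=\bb e^{-(\theta_0I+\bb)u}$ decays exponentially, and put
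\[ \hat\gamma(\omega)=\int_0^\infty e^{-i\omega u}\gamma(u)\,du,\qquad\hat K=\hat\gamma\hat\gamma^*-\hat\gamma-\hat\gamma^* . \]

\begin{theorem}\label{T:4}
Let $\tau/d\to\delta\in(0,\infty)$, and define
\[ \Phi R=\frac\delta{2\pi}\int_{-\infty}^\infty\hat K(\omega)R\hat K(\omega)\,d\omega . \]
If $\|\Phi\|\ge1$, both errors can be made to vanish. Otherwise the optimal power at level $q$ tends to $\Prob(N+\sigma>z_q)$, where $\sigma^2=-\frac12\ln\det(I-\Phi)$.
\end{theorem}

\begin{proof}
Consider the convolution operator on the line with symbol $\hat K$. Its compression to $[0,\tau]$ differs from~\eqref{E:K} by the kernel $\int_{-\infty}^0\gamma(u-w)\gamma(s-w)^\top dw$, which has bounded Hilbert--Schmidt norm. Hence $\|K\|$ is bounded, and $\Phi_K\to\Phi$ by Parseval's identity. Now apply Theorems~\ref{T:1} and~\ref{T:2}.
\end{proof}

As an example, take any perturbation of rank one. In a suitable basis, $k=2$ and $\bb=ae_1^\top$ with $a=(\alpha_1-\alpha_0,b)^\top$. Assume $\theta_1>0$. Then
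\[ \hat K=\frac{M_0+i\omega M_1}{\theta_1^2+\omega^2},\qquad M_0=\begin{pmatrix}\theta_0^2-\theta_1^2&-b\theta_0\\-b\theta_0&b^2\end{pmatrix},\quad M_1=\begin{pmatrix}0&-b\\b&0\end{pmatrix}, \]
and $\Phi R=\delta(M_0RM_0+\theta_1^2M_1RM_1^\top)/(4\theta_1^3)$. The two matrices do not commute in general. Passing to an eigenbasis of $M_0$ and using $\det M_0=-b^2\theta_1^2$, we find that the eigenvalues of $\Phi$ are
\[ \delta\,\frac{(\theta_1^2-\theta_0^2)^2+2b^2\theta_0^2+b^4}{4\theta_1^3},\qquad-\frac{\delta b^2}{2\theta_1},\qquad0,\qquad0 . \]
The first of them decides whether the errors can vanish, and the first two determine the power. For $\theta_0=0$ this is a continuous-time version of the test for cointegration in many time series, studied in discrete time in~\cite{BG}.

\section{Remaining proofs}\label{S:Rem}

\begin{lemma}\label{L:F}
For $k\times k$ matrices $A,A'\ge0$ we have $F(0)=0$ and
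\begin{align*}
\|F(A)\|_2&\le C\|K\|_2,\\
\|F(A)-F(A')\|_2&\le6(1+\|A\|+\|A'\|)\,\|K\|_2\,|A-A'| ,
\end{align*}
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
We use repeatedly that a Lipschitz function acts on symmetric matrices as a Lipschitz map for $\|\cdot\|_2$, with the same constant. For $x\ge-1$, both $|\sqrt{1+x}-1|$ and its square are at most $|x|$. Thus $\|L-I\|_2$ and $\|(L-I)^2\|_2$ are at most $\|K\|_2$. The map $\mathcal D(E)=LEL-E$ therefore satisfies
\begin{equation}\label{E:D}
\|\mathcal D(E)\|_2\le3\|E\|\,\|K\|_2 .
\end{equation}

Put $S=LAL$ and $\tilde g(s)=g(s)-s$. Then $F(A)=\tilde g(S)-\tilde g(A)-\mathcal D(\tilde g(A))$. The last term is bounded by~\eqref{E:D}, since $|\tilde g|\le1/2$. As $|\tilde g'(s)|\le(1+4s^2)^{-1}$, the function $\tilde g$ is a Lipschitz function of $(1+s)^{-1}$. For the first claim it remains to bound $\|(I+S)^{-1}-(I+A)^{-1}\|_2$.

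Let $L_1$ be obtained from $L$ by replacing its eigenvalues below $1/2$ by $1$, and put $S_1=L_1AL_1$. At most $2\|K\|_2^2$ eigenvalues are changed. So $(I+S)^{-1}-(I+S_1)^{-1}$ has rank at most $4\|K\|_2^2$ and norm at most $1$. Furthermore $S_1-A=S_1(I-L_1^{-1})+(L_1-I)A$, and the resolvent identity gives
\[ \|(I+S_1)^{-1}-(I+A)^{-1}\|_2\le\|I-L_1^{-1}\|_2+\|L_1-I\|_2\le3\|K\|_2 . \]
This proves the first claim.

For the second claim, note that $g''$ is a mixture of Gaussian functions with $g''(0)=2$. Hence $g(s)=\int(1-\cos sx)\,x^{-2}\,\nu(dx)$ for a positive measure $\nu$ of mass $2$. By Duhamel's formula, the second Fr\'echet derivative of $g$ at any symmetric operator satisfies $\|D^2g[E,E']\|_2\le2\|E\|\|E'\|_2$. Now $F(A)=g(A+\mathcal D(A))-g(A)-\mathcal D(g(A))$, so its derivative in a direction $E$ is
\[ Dg(S)[\mathcal D(E)]+\big(Dg(S)-Dg(A)\big)[E]-\mathcal D\big(Dg(A)[E]\big). \]
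By~\eqref{E:D} and $|g'|\le1$, the three terms have Hilbert--Schmidt norms at most $3$, $6\|A\|$ and $3$ times $\|K\|_2|E|$. Integrating along the segment from $A$ to $A'$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:fluct}]
The vector $L^{-1}z$ is standard Gaussian. Hence $\Xi(A,z)-\Xi(A',z)$ has subexponential norm at most $C\varrho(A,A')$, where $\varrho(A,A')=\|F(A)-F(A')\|_2$. We use the chaining bound for such processes~\cite[Theorem~3.2]{Dir}. On an index set containing $0$, with covering numbers $\mathcal N(\varepsilon)$ and diameter $\varrho_0$, it states that for $u\ge1$
\[ \Prob\Big(\sup|\Xi|>C\int_0^{\varrho_0}\ln\mathcal N(\varepsilon)\,d\varepsilon+Cu\varrho_0\Big)\le e^{-u}. \]

Take the index set $\{A\ge0:\|A\|\le a\}$, and put $\lambda=\ln(1+a)$ and $\bar\lambda=\min(\lambda,1)$. By Lemma~\ref{L:F}, $\varrho_0\le C\sqrt d\,\bar\lambda$ and $\mathcal N(\varepsilon)\le(1+C\sqrt d\,a(1+a)/\varepsilon)^{k^2}$. Therefore
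\begin{equation}\label{E:chain}
\Prob\Big(\sup_{\|A\|\le a}|\Xi(A,z)|>C\sqrt d\,(\lambda+u\bar\lambda)\Big)\le e^{-u},\qquad u\ge1 .
\end{equation}
On the other hand, if $\|A\|=a$, then $\Delta(R)\ge\frac12\ln(1+g(a))\ge c\lambda\bar\lambda$ for an absolute constant $c>0$.

Put $\lambda_j=2^j/\sqrt d$ and $b_j=\sqrt d\,\bar\lambda_j=\min(2^j,\sqrt d)$. On the shell $\lambda_{j-1}<\ln(1+\|A\|)\le\lambda_j$ we have $\eta d\Delta\ge c\eta2^jb_j/4$. Choose $j_0$ and $d_0$ so large that, for $j>j_0$ and $d\ge d_0$, this lower bound is at least $2C2^j+2Cb_j$. By~\eqref{E:chain}, the supremum of $\Xi-\eta d\Delta$ over the shell then exceeds $Cb_jt$ with probability at most $\exp(-c'2^j-t)$. This holds for all $t\ge0$, with some $c'=c'(k,\eta,M)>0$. The positive part of this supremum thus has mean at most $C2^j\exp(-c'2^j)$, which is summable in $j$. On the remaining set $\ln(1+\|A\|)\le\lambda_{j_0}$, the supremum of $|\Xi|$ has mean $O(2^{j_0})$, again by~\eqref{E:chain}.
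\end{proof}

\begin{thebibliography}{99}
\bibitem{BM} D.~Banerjee and Z.~Ma. Asymptotic normality and analysis of variance of log-likelihood ratios in spiked random matrix models. Preprint, 2018.
\bibitem{BKK} M.~Barczy, P.~Kern and V.~Krause. Operator scaled Wiener bridges. \emph{ESAIM Probab. Stat.} 19, 2015.
\bibitem{BG} A.~Bykhovskaya and V.~Gorin. Cointegration in large VARs. \emph{Ann. Statist.} 50, 2022.
\bibitem{Dir} S.~Dirksen. Tail bounds via generic chaining. \emph{Electron. J. Probab.} 20, 2015.
\bibitem{DHL} H.~Du, H.~Hu and S.~Lepsveridze. Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364.
\bibitem{Eat} M.~L.~Eaton. \emph{Group Invariance Applications in Statistics}. IMS, 1989.
\bibitem{EKJ} A.~El Alaoui, F.~Krzakala and M.~Jordan. Fundamental limits of detection in the spiked Wigner model. \emph{Ann. Statist.} 48, 2020.
\bibitem{Gor} M.~G\"orgens. Inference in $\alpha$-Brownian bridge based on Karhunen--Lo\`eve expansions. arXiv:1401.2326.
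\bibitem{JMPC} H.~Janati, B.~Muzellec, G.~Peyr\'e and M.~Cuturi. Entropic optimal transport between unbalanced Gaussian measures has a closed form. \emph{NeurIPS}, 2020.
\bibitem{Jan} S.~Janson. Random regular graphs: asymptotic distributions and contiguity. \emph{Combin. Probab. Comput.} 4, 1995.
\bibitem{JO} I.~M.~Johnstone and A.~Onatski. Testing in high-dimensional spiked models. \emph{Ann. Statist.} 48, 2020.
\bibitem{KMP} F.~Krzakala, P.~Mergny and V.~Piccolo. Spectral phase transitions in Gaussian multi-index models. arXiv:2608.12183.
\bibitem{MM} M.~Mondelli and A.~Montanari. Fundamental limits of weak recovery with applications to phase retrieval. \emph{Found. Comput. Math.} 19, 2019.
\bibitem{NP} I.~Nourdin and G.~Peccati. \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press, 2012.
\bibitem{OMH13} A.~Onatski, M.~J.~Moreira and M.~Hallin. Asymptotic power of sphericity tests for high-dimensional data. \emph{Ann. Statist.} 41, 2013.
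\bibitem{OMH14} A.~Onatski, M.~J.~Moreira and M.~Hallin. Signal detection in high dimension: the multispiked case. \emph{Ann. Statist.} 42, 2014.
\bibitem{PWBM} A.~Perry, A.~S.~Wein, A.~S.~Bandeira and A.~Moitra. Optimality and sub-optimality of PCA for spiked random matrices and synchronization. arXiv:1609.05573.
\bibitem{Tro} E.~Troiani, Y.~Dandi, L.~Defilippis, L.~Zdeborov\'a, B.~Loureiro and F.~Krzakala. Fundamental computational limits of weak learnability in high-dimensional multi-index models. \emph{AISTATS}, 2025.
\bibitem{YSL} X.~Yang, S.~Sen and Y.~M.~Lu. Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894.
\bibitem{ZZ} S.~Zhao and Y.~Zhou. Sharp large deviations for the log-likelihood ratio of an $\alpha$-Brownian bridge. \emph{Statist. Probab. Lett.} 83, 2013.
\end{thebibliography}

\end{document}
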